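# Balanced Solutions of Affine Variational Inequalities on Polytopes and of Feasible LCPs in Eaves' Class, by Smoothing with Finite Termination

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the linear complementarity problem (LCP) with a sufficient matrix, smoothing and interior-point methods lead to maximally complementary solutions. We identify the property that survives without sufficiency. Call a solution $(x,s)$ *balanced* if there is a feasible pair $(x',s')$ such that $x'$ vanishes exactly where $s$ is positive and $s'$ vanishes exactly where $x$ is positive. We give a smoothing algorithm that terminates finitely at a balanced solution whenever the LCP is feasible and its matrix lies in Eaves' class $L$. We also prove that every affine variational inequality on a polytope has a balanced solution, with no condition on the map. For rational data, finding one is PPAD-complete, and it remains in PPAD when the polytope is given only by a polynomial-time linear optimization routine. The Goldman–Tucker theorem and Norde's theorem on quasi-strict equilibria are special cases.

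**Keywords** Linear complementarity problem, variational inequality, smoothing method, maximal complementarity, finite termination, quasi-strict equilibrium.

**AMS subject classifications** 90C33, 65K15, 91A05, 68Q17.

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(M,q)$ asks for a point of the affine set
$$\mathcal F:=\{(x,s)\in\mathbb R^{2n}: s=Mx+q\}$$
with $(x,s)\ge0$ and $x^Ts=0$. Nonnegative points of $\mathcal F$ are called *feasible*, and the problem is feasible if one exists. A solution is *strictly complementary* if $x+s>0$. It is *maximally complementary* if no solution has more positive components.

We use four classes of matrices. By a theorem of Väliaho [20], $M$ is *sufficient* if and only if, for some $\kappa\ge0$,
$$(1+4\kappa)\sum_{w_i(Mw)_i>0}w_i(Mw)_i+\sum_{w_i(Mw)_i<0}w_i(Mw)_i\ge0\qquad\text{for all }w\in\mathbb R^n. \tag{1.1}$$
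It is *copositive* if $w^TMw\ge0$ for all $w\ge0$. It is *semimonotone* if every nonzero $w\ge0$ has an index with $w_i>0$ and $(Mw)_i\ge0$. Let
$$\mathcal S_0:=\{d\ge0: Md\ge0,\ d^TMd=0\}.$$
Eaves' class $L$ [6] consists of the semimonotone matrices for which every nonzero $d\in\mathcal S_0$ admits nonnegative diagonal matrices $\Lambda,\Omega$ with $\Omega d\ne0$ and $(\Lambda M+M^T\Omega)d=0$. It contains the copositive-plus and the strictly semimonotone matrices [6], as well as the sufficient ones [1].

Goldman and Tucker [11] proved that a solvable linear program has a strictly complementary solution. For monotone problems, Güler and Ye [13] showed that interior-point methods approach maximally complementary solutions. Such solutions can be recovered exactly by rounding [15, 17]. Sun and Huang [19] obtained finite termination for a smoothing Newton method, assuming only that $M$ is sufficient and that a solution exists. Their method classifies the variables by a threshold and then makes one projection. The output is maximally complementary provided that termination occurs late enough.

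All of this relies on a convex solution set with one optimal partition. Without sufficiency that structure is lost, and finding a maximally complementary solution is NP-hard (Example 2.2). There is nevertheless a positive result in game theory. Norde [18] proved that every bimatrix game has a *quasi-strict* equilibrium, one in which each pure best reply has positive probability; see [10] for another proof. Brandt and Fischer [2] showed that deciding existence is NP-complete with more players. Hansen and Nie [14] recently proved that computing a quasi-strict equilibrium of a bimatrix game is PPAD-complete.

Our aim is a single theorem behind these results that requires neither monotonicity nor two players.

**Definition 1.1** A solution $(x,s)$ is *balanced* if there is a feasible point $(x',s')$, called a *witness*, such that for every $i$
$$x_i'=0\iff s_i>0,\qquad s_i'=0\iff x_i>0 .$$

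The definition has a form that is free of coordinates. For a polyhedron $X$ and a vector $c$, let $X(c)$ be the face of $X$ on which $c^Ty$ is minimal. Let $f(x)=Mx+q$. The affine variational inequality VI$(X,f)$ asks for a point $x\in X(f(x))$. We call $x$ a balanced solution, with witness $x'$, if
$$x\in X(f(x)),\qquad x'\in\operatorname{ri}X(f(x)),\qquad x\in\operatorname{ri}X(f(x')), \tag{1.2}$$
where ri denotes the relative interior. For $X=\mathbb R^n_+$ this is Definition 1.1.

The algorithm for the LCP is analyzed under the following assumption.

**Assumption 1.2** *$M$ is semimonotone, and for every nonzero $d\in\mathcal S_0$ there is a nonzero $y\ge0$ such that $y_i=0$ whenever $d_i=0$, $(M^Ty)_i\ge0$ whenever $(Md)_i=0$, and $q^Ty\ge0$.*

It holds for every feasible LCP with $M\in L$ (Proposition 2.3). We prove the following.

- Under Assumption 1.2, a smoothing algorithm terminates finitely with a balanced solution and a witness. For integer data, finding them reduces to a problem in PPAD (Theorems 4.5 and 4.6).
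- For arbitrary $M$, the limits of nearly central points, in the sense of Definition 3.1, form exactly the closure of the set of balanced solutions (Theorem 4.2).
- Every affine variational inequality on a nonempty polytope has a balanced solution. On any polyhedron in standard form, every compact isolated set of solutions with nonzero index contains one (Theorem 4.7).
- For rational data, finding a balanced solution on a polytope is PPAD-complete. Membership in PPAD requires only a polynomial-time linear optimization routine and a bound on the size of the vertices (Theorem 5.3).

For sufficient matrices, balanced solutions are the maximally complementary ones. For linear programs they are strictly complementary, and for two-player games they yield quasi-strict equilibria. Hence the theorems of Norde and of Hansen and Nie follow. We extend the first to each equilibrium component of nonzero index, and the second to strategy polytopes with exponentially many vertices and facets. Norde's theorem already gives a pair $x,x'$ in a polytope with the last two properties in (1.2). The new point is that $x$ can at the same time be chosen to solve the variational inequality. To our knowledge, the four results above have not appeared before.

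The test that we use develops the projection tests of [17, 19]. It makes two projections, at thresholds whose product is the smoothing parameter, and places the thresholds in gaps between the magnitudes of the variables. Gaps of this kind were used for linear programming by Vavasis and Ye [21] and by Frank and Tardos [9].

Section 2 relates balanced solutions to the classical notions. Section 3 states the algorithm and Section 4 analyzes it. Section 5 treats polytopes given by an optimization routine, and Section 6 concludes.

Throughout, $\mathcal I:=\{1,\dots,n\}$, $E$ is the identity matrix, $e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. Projections are Euclidean. We write $z=(x,s)$, and $u_{\mathcal C}$ is the subvector of $u$ indexed by $\mathcal C$.

## 2 Balanced Solutions and Their Properties

For a solution $(x,s)$ put
$$\mathcal B:=\{i:x_i>0\},\qquad\mathcal N:=\{i:s_i>0\},\qquad\mathcal T:=\mathcal I\setminus(\mathcal B\cup\mathcal N).$$
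A witness is a point of $\mathcal F$ with $x'_{\mathcal N}=0$, $s'_{\mathcal B}=0$ and all other components positive. A strictly complementary solution is therefore its own witness.

**Proposition 2.1** *Let $(x,s)$ be a balanced solution of LCP$(M,q)$ with witness $(x',s')$.*

*(i) If $M$ is sufficient, then the support of $(x,s)$ contains the support of every solution. Consequently the balanced and the maximally complementary solutions coincide.*

*(ii) If $M$ is skew-symmetric, then $(x,s)$ is strictly complementary.*

*(iii) Suppose that $\mathcal I$ is partitioned into $\mathcal I_1,\mathcal I_2$ with $M_{\mathcal I_1\mathcal I_1}=0$ and $M_{\mathcal I_2\mathcal I_2}=0$. Then the point that agrees with $(x,s)$ in the variables $(x_{\mathcal I_1},s_{\mathcal I_2})$ and with $(x',s')$ in the others is a strictly complementary solution.*

**Proof.** (i) Let $(x^*,s^*)$ be a solution and put $d:=x^*-x$. Then $d_i(Md)_i=-x_is_i^*-x_i^*s_i\le0$, so (1.1) gives $x^*_{\mathcal N}=0$ and $s^*_{\mathcal B}=0$. For $\lambda>0$ let $w:=x'-x-\lambda d$. Then $w_{\mathcal N}=0$, $(Mw)_{\mathcal B}=0$, and
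$$w_i(Mw)_i=x_i's_i'-\lambda(x_i's_i^*+x_i^*s_i'),\qquad i\in\mathcal T.$$
These products are bounded above. If $x_i^*+s_i^*>0$ for some $i\in\mathcal T$, then one of them tends to $-\infty$ as $\lambda\to\infty$, contradicting (1.1). This proves the inclusion of supports. Every maximally complementary solution then has the same support as $(x,s)$, and so has the same witness.

(ii) We have $0=(x'-x)^T(s'-s)=\sum_{i\in\mathcal T}x_i's_i'$, so $\mathcal T=\emptyset$.

(iii) Each equation of $\mathcal F$ involves only one of the two groups of variables, so the new point lies in $\mathcal F$. Its pairs are $(x_i,s_i')$ for $i\in\mathcal I_1$ and $(x_i',s_i)$ for $i\in\mathcal I_2$. Each has exactly one positive entry. □

A comparison of two directions similar to the one in (i) underlies the characterization of sufficiency by E.-Nagy and Végh [7].

**Example 2.2** Let $M$ be the adjacency matrix of a loopless digraph and let $q=0$. Assumption 1.2 holds with $y=d$. A vector $x\ge0$ gives a strictly complementary solution exactly when its support is a kernel of the digraph. Deciding whether a kernel exists is NP-complete [4], so finding a maximally complementary solution is NP-hard under our assumption.

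The two notions can indeed differ. If $q=0$ and $Mx=(x_1,x_1)$, the solutions are $x=(0,t)$, $s=0$ with $t\ge0$, and only the origin is balanced.

**Proposition 2.3** *Assumption 1.2 holds in each of the following cases:*

*(i) $M\in L$ and LCP$(M,q)$ is feasible;*

*(ii) $M$ is copositive and $q^Td\ge0$ for all $d\in\mathcal S_0$.*

**Proof.** (i) Take $y:=\Omega d$, so that $M^Ty=-\Lambda Md$. For a feasible $(x,s)$ we get $q^Ty=y^Ts+x^T\Lambda Md\ge0$.

(ii) Copositive matrices are semimonotone. Take $y:=d$. Since $d$ minimizes $w^TMw$ over $w\ge0$, we have $(M+M^T)d\ge0$. Thus $(M^Td)_i\ge0$ whenever $(Md)_i=0$. □

## 3 The Smoothing Reformulation and the Algorithm

It will be useful to let $\mathcal F=\{z\in\mathbb R^{2n}:Az=p\}$ be any affine set, with $A\in\mathbb R^{m\times2n}$. The definitions of solution and witness are unchanged. For LCP$(M,q)$ we take $A=[-M,E]$ and $p=q$.

Let $0<\varepsilon\le1/2$. In Sections 3 and 4 the smoothing parameter is
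$$\mu:=\varepsilon^{2n+3}.$$

**Definition 3.1** A pair $(a,b)\ge0$ is *$\varepsilon$-central* if
$$\operatorname{sgn}(a-\varepsilon^k)=-\operatorname{sgn}(b-\varepsilon^{2n+3-k}),\qquad k=1,\dots,2n+2. \tag{3.1}$$
A point $z=(x,s)$ is an *$\varepsilon$-center* if every pair $(x_i,s_i)$ is $\varepsilon$-central and $\|Az-p\|\le\varepsilon^{2n+2}$.

Condition (3.1) is symmetric in $a$ and $b$. It holds on the hyperbola $ab=\mu$, $a>0$, which the usual smoothing functions describe. It also holds on a polygon inscribed in that hyperbola, and this is the curve that our algorithm uses.

Let $\psi$ be the piecewise linear interpolant of the points
$$(0,2\varepsilon),\qquad(\varepsilon^k,\varepsilon^{2n+3-k})\ \ (k=2n+2,\dots,1),\qquad(2\varepsilon,0),$$
extended as a constant on each side of $[0,2\varepsilon]$. Define
$$\phi(\varepsilon,a,b):=\min\{a,\,b-\psi(a)\}.$$

**Proposition 3.2** *If $\phi(\varepsilon,a,b)=0$, then $(a,b)$ is $\varepsilon$-central. If moreover $\max\{a,b\}\ge1$, then $\min\{a,b\}=0$.*

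**Proof.** Either $a=0$ and $b\ge2\varepsilon$, or $a>0$ and $b=\psi(a)<2\varepsilon$. In the first case both claims are clear. In the second they hold because $\psi$ decreases strictly on $[0,2\varepsilon]$ and vanishes beyond $2\varepsilon\le1$. □

The regularized smoothing system for LCP$(M,q)$ is
$$s=Mx+q+\mu x,\qquad\phi(\varepsilon,x_i,s_i)=0\quad(i\in\mathcal I). \tag{3.2}$$

**Proposition 3.3** *If $M$ is semimonotone, then (3.2) is solvable. A solution can be found by applying Lemke's method to one LCP of order $2n(n+2)$.*

**Proof.** Put $t_0:=2\varepsilon$ and $t_k:=\varepsilon^k$ for $1\le k\le2n+2$. For $a\ge0$ we have $\psi(a)=\sum_k\beta_k\max\{t_k-a,0\}$, where $\beta_k$ is the jump of the slope at $t_k$. Consider the LCP
$$0\le x\ \perp\ (M+\mu E)x-\sum_k\beta_ky^k+q\ge0,\qquad 0\le y^k\ \perp\ y^k+x-t_ke\ge0\quad(0\le k\le2n+2).$$
The second group of conditions says that $y^k=\max\{t_ke-x,0\}$. The first group is then (3.2).

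The matrix of this LCP is strictly semimonotone: every nonzero nonnegative vector has an index at which both it and its image are positive. If some $y_i^k>0$, take that index. Otherwise use the semimonotonicity of $M$ and $\mu>0$. Lemke's method with lexicographic pivoting solves every LCP with a strictly semimonotone matrix [5, Section 4.4]. □

**Procedure 3.4** *(The Test)* The input is $\varepsilon$ and a point $z=(x,s)$. For $j=1,\dots,n+1$ define
$$\mathcal B:=\{i:x_i\ge\varepsilon^j\},\qquad\mathcal N:=\{i:s_i\ge\varepsilon^j\},\qquad\mathcal T:=\mathcal I\setminus(\mathcal B\cup\mathcal N),$$
$$\mathcal F_1:=\{z\in\mathcal F:x_{\mathcal N\cup\mathcal T}=0,\ s_{\mathcal B\cup\mathcal T}=0\},\qquad\mathcal F_2:=\{z\in\mathcal F:x_{\mathcal N}=0,\ s_{\mathcal B}=0\}.$$
The test *succeeds at $j$* if $\mathcal B\cap\mathcal N=\emptyset$, both affine sets are nonempty, and the projections $\tilde z$ and $\tilde z'$ of $z$ onto $\mathcal F_1$ and $\mathcal F_2$ are positive in every component not required to vanish.

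**Algorithm 3.5** *(A Smoothing Algorithm)*

**Step 1** Set $\varepsilon_0:=1/2$ and $k:=0$.

**Step 2** Compute a solution $z^k$ of (3.2) with $\varepsilon=\varepsilon_k$.

**Step 3** Apply Procedure 3.4 to $\varepsilon_k$ and $z^k$. If it succeeds at some $j$, return $\tilde z,\tilde z'$ and stop.

**Step 4** Set $\varepsilon_{k+1}:=\varepsilon_k^2$ and $k:=k+1$, and go to Step 2.

**Remark 3.6** Whenever the test succeeds, $\tilde z$ is a balanced solution with witness $\tilde z'$, whatever the value of $\varepsilon$. For a sufficient matrix the output is thus maximally complementary even if termination is early.

## 4 Convergence of Algorithm 3.5

We first show that the test succeeds at every $\varepsilon$-center with small $\varepsilon$, with no hypothesis on $\mathcal F$. We then show that Step 2 produces such points under Assumption 1.2. The last subsection replaces that assumption by a topological one.

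### 4.1 Identification of a Balanced Solution

For $Z\subseteq\{1,\dots,2n\}$, write the system $Az=p$, $z_Z=0$ as $A_Zz=p_Z$.

**Lemma 4.1** *There is a constant $\chi\ge1$ such that the following hold for all $Z$ and $z$.*

*(i) Projection onto $\ker A_Z$ moves $z$ by at most $\chi\|A_Zz\|$.*

*(ii) If $\rho:=\|A_Zz-p_Z\|<1/\chi$, then the system is consistent, and projection onto its solution set moves $z$ by at most $\chi\rho$.*

*For integer data one can take $\chi=\sqrt{m+2n}\,(1+\|[A,p]\|_F)^{2n}$, where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof.** Let $\sigma_0$ be the least positive singular value of all the matrices $A_Z$ and $[A_Z,-p_Z]$. Choose $\chi\ge\sqrt{m+2n}\max\{1,1/\sigma_0\}$. For each such matrix $C$, the Euclidean distance from any $w$ to $\ker C$ is at most $\chi\|Cw\|$. This gives (i).

In (ii), the kernel of $[A_Z,-p_Z]$ contains a vector at distance less than $1$ from $(z,1)$. Its last component is nonzero, so the system has a solution $z^0$. Now apply (i) to $z-z^0$.

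If $C\neq0$ is integral, the product of the nonzero eigenvalues of $C^TC$ is a positive integer. Since $C$ has rank at most $2n+1$, its least positive singular value is at least $\|C\|_2^{-2n}$. Finally, $\|C\|_2\le1+\|[A,p]\|_F$. □

**Theorem 4.2** *Let $\mathcal F$ be any affine set.*

*(i) If $\chi\varepsilon<1$ and $z$ is an $\varepsilon$-center, then Procedure 3.4 succeeds at some $j$ with $\|\tilde z-z\|<\varepsilon$.*

*(ii) A point is the limit of a sequence of $\varepsilon_k$-centers with $\varepsilon_k\to0$ if and only if it lies in the closure of the set of balanced solutions.*

**Proof.** (i) There are $n$ numbers $\max\{x_i,s_i\}$ and $n+1$ disjoint intervals $(\varepsilon^{j+1},\varepsilon^j)$, $1\le j\le n+1$. Choose $j$ so that its interval contains none of these numbers. Put $l:=2n+3-j$, so that $j+1\le l\le2n+2$. Using (3.1) with $k=j$ and $k=j+1$, and its symmetry, we obtain
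$$\begin{aligned}
&x_i\ge\varepsilon^j,\quad s_i\le\varepsilon^l &&(i\in\mathcal B),\\
&s_i\ge\varepsilon^j,\quad x_i\le\varepsilon^l &&(i\in\mathcal N),\\
&\varepsilon^{l-1}\le x_i,\,s_i\le\varepsilon^{j+1} &&(i\in\mathcal T).
\end{aligned}$$
In particular $\mathcal B\cap\mathcal N=\emptyset$. Also $\|Az-p\|\le\varepsilon^l$.

The point $z$ violates the equations of $\mathcal F_1$ by at most $\varepsilon^{j+1}$. By Lemma 4.1, $\mathcal F_1\ne\emptyset$ and $\|\tilde z-z\|\le\chi\varepsilon^{j+1}<\varepsilon^j$. The components not required to vanish are at least $\varepsilon^j$ at $z$, so they stay positive.

Likewise $z$ violates the equations of $\mathcal F_2$ by at most $\varepsilon^l$. Hence $\mathcal F_2\ne\emptyset$ and $\|\tilde z'-z\|<\varepsilon^{l-1}$. The components not required to vanish are at least $\varepsilon^{l-1}$ at $z$, so they also stay positive.

(ii) Necessity follows from (i). Conversely, let $z$ be balanced with witness $z'$, and consider $z+\sqrt\mu\,(z'-z)\in\mathcal F$ for small $\varepsilon$. For $i\notin\mathcal T$, one entry of the $i$-th pair exceeds $\varepsilon$ and the other is zero. For $i\in\mathcal T$, both entries lie in $(\varepsilon^{n+2},\varepsilon^{n+1})$. In both cases (3.1) holds. Thus $z$ is a limit of centers, and a diagonal argument extends this to the closure. □

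The test can also be attached to smoothing Newton iterates.

**Corollary 4.3** *Let $M$ be arbitrary. Suppose that $(x^k,s^k)\in\mathcal F$ is bounded, that $0<\mu_k\to0$, and that*
$$c_i^k:=(1+\mu_k)(x_i^k+s_i^k)-\sqrt{(1-\mu_k)^2(x_i^k-s_i^k)^2+4\mu_k}=O(\mu_k),\qquad i\in\mathcal I.$$
*Then for all large $k$, Procedure 3.4 succeeds with $\varepsilon=\mu_k^{1/(2n+3)}$ at the point*
$$\big(x^k+\mu_ks^k-\tfrac12c^k,\ \ s^k+\mu_kx^k-\tfrac12c^k\big).$$

**Proof.** The sum of the $i$-th pair is the square root above, and its difference is $(1-\mu_k)(x_i^k-s_i^k)$. So both entries are positive and their product is $\mu_k$. The residual in the equations of $\mathcal F$ is $O(\mu_k)$, hence eventually at most $\mu_k/\varepsilon$. Theorem 4.2(i) applies. □

For solvable problems with a sufficient matrix, the iterates of Sun and Huang satisfy these hypotheses [19, Lemmas 3.3 and 4.1, Theorem 4.2].

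### 4.2 Boundedness and Finite Termination

We return to LCP$(M,q)$ and put
$$R:=2(1+\|q\|)(2\chi)^{n+1}.$$

**Lemma 4.4** *If Assumption 1.2 holds and $\varepsilon\le1/R$, then every solution $z$ of (3.2) satisfies $\|z\|<R$.*

**Proof.** Suppose that $\omega:=\|z\|\ge R$, and put $\theta:=1/(2\chi)$. Then $\omega\theta^{n+1}\ge2(1+\|q\|)$ and $\mu\le\theta^{n+1}/2$. Therefore
$$\|s-Mx\|\le\|q\|+\mu\omega\le\omega\theta^{n+1}.$$
Choose $j\in\{0,\dots,n\}$ such that none of the numbers $\max\{x_i,s_i\}$ lies in $(\omega\theta^{j+1},\omega\theta^j)$. Call a component of $z$ *large* if it is at least $\omega\theta^j$. Large components exist and exceed $1$. By Proposition 3.2, the partner of a large component is zero. Hence every component that is not large is at most $\omega\theta^{j+1}$.

Let $Z$ index the components that are not large, and project $z$ onto $\ker A_Z$. By Lemma 4.1(i), this moves $z$ by at most $\chi\omega\theta^{j+1}=\omega\theta^j/2$. The result is a vector $(d,Md)\ge0$ whose support is exactly the set of large components. Thus $0\ne d\in\mathcal S_0$. Take $y$ from Assumption 1.2.

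If $y_i>0$, then $x_i$ is large and $s_i=0$. Hence $y^Ts=0$ and $y^Tx>0$. If $x_i>0$, then $s_i$ is not large, so $(Md)_i=0$ and $(M^Ty)_i\ge0$. It follows that
$$0=y^Ts=(M^Ty)^Tx+q^Ty+\mu\,y^Tx>0,$$
a contradiction. □

**Theorem 4.5** *Under Assumption 1.2, Algorithm 3.5 stops at an iteration $k\le\lceil\log_2\log_2R\rceil$ and returns a balanced solution with a witness. In particular, every feasible LCP with $M\in L$ has a balanced solution.*

**Proof.** Step 2 is well defined by Proposition 3.3. Suppose that $\varepsilon_k=2^{-2^k}\le1/R$. By Lemma 4.4,
$$\|Az^k-p\|=\mu\|x^k\|\le\mu R\le\varepsilon_k^{2n+2}.$$
By Proposition 3.2, $z^k$ is an $\varepsilon_k$-center. Since $\chi\varepsilon_k<1$, the test succeeds by Theorem 4.2(i). □

With Proposition 2.1(ii), this gives the Goldman–Tucker theorem. With Proposition 2.1(iii), it gives a strictly complementary solution whenever Assumption 1.2 holds and the two diagonal blocks of $M$ vanish. The off-diagonal blocks need not be negative transposes of each other.

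For complexity statements we use two results of Etessami and Yannakakis [8]. The following problems, for a map $\tau$ of a rational box into itself, are in PPAD.

- **(P1)** Find an exact fixed point of $\tau$, when $\tau$ is given by a circuit built from rational constants, addition, max, min, and multiplication by rational constants.
- **(P2)** Given a rational $h>0$, find $y$ with $\|\tau(y)-y\|\le h$, when $\tau$ can be evaluated in polynomial time and has a Lipschitz constant of polynomial bit length.

**Theorem 4.6** *For integer $(M,q)$ satisfying Assumption 1.2, finding a balanced solution and a witness reduces in polynomial time to (P1).*

**Proof.** By Lemma 4.1 we can compute a rational $\varepsilon\le1/R$ of polynomial bit length. By the preceding proof, it suffices to solve (3.2) for this $\varepsilon$ and to run the test, which takes polynomial time.

For $\alpha\subseteq\mathcal I$, the polyhedron
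$$\{w\ge0:(M+\mu E)_{\alpha\alpha}w\le(1+\|q\|)e\}$$
is bounded, because a nonzero recession direction would contradict semimonotonicity. Cramer's rule gives an integer $U$ of polynomial bit length that exceeds all coordinates of all these polytopes.

Let $\Psi(x):=(\psi(x_i))_{i\in\mathcal I}$ and $W(x):=(M+\mu E)x+q-\Psi(x)$. Apply (P1) to
$$\tau(x):=\min\{Ue,\max\{0,x-W(x)\}\}\quad\text{on }[0,U]^n.$$
At a fixed point with support $\alpha$ we have $W(x)_\alpha\le0$. Since $\psi\le1$, the vector $x_\alpha$ lies in the polytope above. Hence $x<Ue$ and $\min\{x,W(x)\}=0$, which is (3.2). □

### 4.3 Arbitrary Matrices

Let $X=\{x\ge0:Gx=g\}$ be nonempty. The equations may be absent, in which case VI$(X,f)$ is LCP$(M,q)$. The solutions are the fixed points of $P(x):=\Pi_X(x-f(x))$, where $\Pi_X$ is the projection onto $X$.

A compact set $\mathcal C$ of solutions is *isolated* if it has a bounded open neighborhood $\mathcal U$ whose closure contains no other solution. Its *index* is the Brouwer degree $\deg(\mathrm{id}-P,\mathcal U,0)$.

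**Theorem 4.7** *Let $f$ be any affine map. Every compact isolated set of solutions of VI$(X,f)$ with nonzero index contains a balanced solution. In particular, every affine variational inequality on a nonempty polytope has a balanced solution.*

**Proof.** Consider the affine set
$$\mathcal F:=\{(x,s):Gx=g,\ s-f(x)\in\operatorname{range}G^T\}.$$
We first check that a balanced solution $(x,s)$ of $\mathcal F$, with witness $(x',s')$, satisfies (1.2). The function $y\mapsto(s-f(x))^Ty$ is constant on $X$, so $X(f(x))=X(s)$. Since $s\ge0$ and $s^Tx=0$, this face is
$$\{y\in X:y_i=0\text{ whenever }s_i>0\}.$$
It contains $x$. It also contains $x'$, which is positive in all the remaining coordinates and so lies in the relative interior. The same argument with $s'$ and $s'^Tx=0$ gives $x\in\operatorname{ri}X(f(x'))$.

Now let $P_\varepsilon(x):=\Pi_X(x-f(x)+\Psi(x))$. Since $0\le\psi\le2\varepsilon$, these maps converge uniformly to $P$ as $\varepsilon\to0$. By homotopy invariance of the degree, $P_\varepsilon$ has a fixed point $x\in\mathcal U$ for all small $\varepsilon$. The optimality conditions of the projection give a vector $\lambda$ with
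$$w:=f(x)-\Psi(x)-G^T\lambda\ge0,\qquad w^Tx=0.$$
Put $s:=w+\Psi(x)$. Then $(x,s)\in\mathcal F$ and $\phi(\varepsilon,x_i,s_i)=0$ for all $i$, so $(x,s)$ is an $\varepsilon$-center.

By Theorem 4.2(i), a balanced solution lies within $\varepsilon$ of $x$. The solutions outside $\mathcal C$ form a closed set disjoint from the compact closure of $\mathcal U$. So for small $\varepsilon$ this balanced solution belongs to $\mathcal C$.

If $X$ is bounded, the homotopy $\mathrm{id}-tP$, $0\le t\le1$, on a large ball shows that the whole solution set has index $1$. Finally, every polytope is the image of a polytope in standard form under an affine bijection $x\mapsto Qx+u$. Replacing $f$ by $Q^Tf(Qx+u)$ preserves (1.2). □

The condition on the index cannot simply be dropped. For $n=1$, $M=-1$ and $q=0$, the origin is the only solution, and it is not balanced.

A *two-player game on polytopes* is the case
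$$X=X_1\times X_2,\qquad f(x^1,x^2)=(f_1(x^2),f_2(x^1)),$$
with $X_1,X_2$ polytopes. Its equilibria are the solutions of VI$(X,f)$. An equilibrium is *quasi-strict* if each strategy lies in the relative interior of the set of best replies to the other. For simplices this is the usual notion.

**Corollary 4.8** *Every two-player game on polytopes in standard form has a quasi-strict equilibrium. There is one in each connected component of equilibria that has nonzero index.*

**Proof.** Let $x$ be balanced with witness $x'$. By (1.2),
$$x'^1\in\operatorname{ri}X_1(f_1(x^2)),\qquad x^2\in\operatorname{ri}X_2(f_2(x'^1)).$$
So $(x'^1,x^2)$ is a quasi-strict equilibrium. Both $x^1$ and $x'^1$ are best replies to $x^2$, and $x^2$ is a best reply to both. Hence the segment from $x$ to $(x'^1,x^2)$ consists of equilibria.

The equilibria form a finite union of polytopes, so each component is compact and isolated. Theorem 4.7 now gives both claims. □

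## 5 Polytopes Given by an Optimization Routine

The test of Section 3 examines every inequality, and its number of scales grows with the number of inequalities. We now remove both dependences.

Let $f$ be a rational affine map and $X\subset\mathbb R^n$ a nonempty rational polytope. We are given a bound, in unary, on the encoding length of the vertices of $X$, and a routine that minimizes linear functions over $X$ in polynomial time. By the equivalence of optimization and separation [12, Chapter 6], we can also optimize in polynomial time over the intersection of $X$ with a rational halfspace. We can moreover obtain optimal vertices and the affine hull of that intersection.

The *size* of an affine function is the sum of the absolute values of its coefficients, including the constant term. Standard estimates [12, Section 6.2] give a computable integer $D$ of polynomial bit length with the following properties.

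- $X\subseteq[-D,D]^n$, and $X=\{y:\sigma(y)\ge0\text{ for all }\sigma\in\Sigma\}$ for a finite family $\Sigma$ of integer affine functions of size at most $D$.
- At each vertex, each $\sigma\in\Sigma$ is zero or lies in $[1/D,D]$.
- For vertices $v,w$, the function $y\mapsto f(y)^T(v-w)$ becomes integral, of size at most $D$, after multiplication by some integer in $[1,D]$.

Let $\mathcal L$ consist of $\Sigma$, the functions in the last item, and the constant $1$. This family is never listed. In this section we put
$$\gamma:=\frac{1}{2^{n+2}(n+1)},\qquad\Gamma:=\frac D\gamma,\qquad V:=2^{(n+1)^2}(4D)^{n+1},$$
$$\Theta:=2DV\Gamma,\qquad\varepsilon:=\frac1{2\Theta^2},\qquad\mu:=\varepsilon^{2n+5}.$$
All of these have polynomial bit length.

For $u\in X$ define the regret $r_y(u):=\max_{u'\in X}f(y)^T(u-u')$. We call $\bar x\in X$ *central* if
$$r_{\bar x}(\bar x)\le\mu,\qquad\sigma(\bar x)\ge\gamma\,\sigma(u)\ \text{ for all }\sigma\in\Sigma\text{ and all }u\in X\text{ with }r_{\bar x}(u)\le\mu. \tag{5.1}$$
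Thus $\bar x$ lies well inside the set of its own $\mu$-best replies.

**Lemma 5.1** *Finding a rational central point reduces in polynomial time to (P2).*

**Proof.** For rational $y$ let $K(y):=\{u\in X:r_y(u)\le\mu/2\}$, and let $k$ be its dimension. We build a large simplex in $K(y)$ by the standard greedy method. Start from a vertex $u^0$ of $K(y)$. For $i=1,\dots,k$, choose a nonzero vector $a^i$ that is parallel to the affine hull of $K(y)$ and orthogonal to $u^j-u^0$ for all $j<i$. Let $u^i$ be a vertex maximizing $|(a^i)^T(u-u^0)|$ over $K(y)$. Let $\pi(y)$ be the barycenter of $u^0,\dots,u^k$. With fixed rules for these choices, $\pi$ is computable in polynomial time.

Any $u\in K(y)$ is an affine combination $\sum_{j=0}^k\alpha_ju^j$. Applying $a^i$ to $u-u^0$ gives $|\alpha_i|\le1+\sum_{j>i}|\alpha_j|$ for $i\ge1$. Hence $|\alpha_i|\le2^{k-i}$ for $i\geq1$, and $|\alpha_0|\le2^k$. Consequently
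$$\sigma(\pi(y))\ge4\gamma\,\sigma(u)\qquad(\sigma\in\Sigma,\ u\in K(y)). \tag{5.2}$$

Choose a negative power $h$ of $2$, of polynomial bit length, such that $\|y-y'\|\le2h$ implies $|r_y-r_{y'}|\le\mu/4$ on $X$. Let $\tau$ be the piecewise linear interpolant of $\pi$ on the Kuhn triangulation of $[-D,D]^n$ with mesh $h$. It takes values in $X$, can be evaluated in polynomial time, and has Lipschitz constant at most $2nD/h$.

Use (P2) to find $y$ with $\|\tau(y)-y\|\le h$, and put $\bar x:=\tau(y)$. Then $\bar x$ is a convex combination of points $\pi(y^i)$ with $\|y^i-\bar x\|\le2h$. Each of them satisfies $r_{\bar x}(\pi(y^i))\le3\mu/4$. Since $r_{\bar x}$ is affine, $r_{\bar x}(\bar x)\le\mu$.

Let $v^*\in X(f(\bar x))$, and let $u\in X$ satisfy $r_{\bar x}(u)\le\mu$. The point $v^*+(u-v^*)/4$ lies in every $K(y^i)$, and the value of $\sigma$ there is at least $\sigma(u)/4$. Now (5.2) gives $\sigma(\pi(y^i))\ge\gamma\sigma(u)$ for every $i$. This proves (5.1). □

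In place of projection we use the decomposition theorem of Frank and Tardos [9]. Given a nonzero $w\in\mathbb Q^{\nu}$ and an integer $N\ge2$, one can compute in polynomial time a representation $w=\sum_{i=1}^k\lambda_iw^i$ with $k\le\nu$, $\lambda_i>0$ and nonzero integer vectors $w^i$, such that
$$\|w^i\|\le2^{\nu^2}N^\nu\quad(i\ge1),\qquad\lambda_i\|w^i\|\le\lambda_{i-1}/N\quad(i\ge2).$$
Apply this to $w=(1,\bar x)$ with $N=4D$. Call $t\in(0,1)$ *admissible* if no $\lambda_i$ lies in $[t/\Theta,t\Theta]$.

**Lemma 5.2** *For each admissible rational $t$ one can compute in polynomial time a point $x(t)$ such that every $\ell\in\mathcal L$ satisfies one of the following:*

*(a) $|\ell(\bar x)|>\Gamma t$ and $\operatorname{sgn}\ell(x(t))=\operatorname{sgn}\ell(\bar x)$;*

*(b) $|\ell(\bar x)|<t/\Gamma$ and $\ell(x(t))=0$.*

**Proof.** Regard affine functions on $\mathbb R^n$ as linear forms on $\mathbb R^{1+n}$. Put $w(t):=\sum_{\lambda_i>t}\lambda_iw^i$, which is an initial part of the decomposition. We first prove the alternatives with $w(t)$ in place of $x(t)$. If $\ell$ vanishes on every $w^i$, then (b) holds. Otherwise let $j$ be the first index with $\ell(w^j)\ne0$.

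Let $\hat\ell$ be a multiple of $\ell$ by an integer in $[1,D]$ that is integral and has size at most $D$. Then $1\le|\hat\ell(w^j)|\le DV$, whereas
$$\sum_{i>j}\lambda_i|\hat\ell(w^i)|\le D\lambda_j\left(\frac1N+\frac1{N^2}+\cdots\right)\le\frac{\lambda_j}2 .$$
So on every initial sum that includes the $j$-th term, $\ell$ has the sign of $\ell(w^j)$. Moreover
$$\frac{\lambda_j}{2D}\le|\ell(\bar x)|\le2DV\lambda_j .$$
If $\lambda_j>t\Theta$ we obtain (a). If $\lambda_j<t/\Theta$ we obtain (b).

The constant function $1$ cannot satisfy (b), so the first component of $w(t)$ is positive. Define $x(t)$ by scaling $w(t)$ to the form $(1,x(t))$. □

**Theorem 5.3** *Let $f$ be a rational affine map, and let the rational polytope $X$ be given by a polynomial-time linear optimization routine and a unary bound on the encoding length of its vertices. Then finding a balanced solution of VI$(X,f)$ and a witness is in PPAD. The problem is PPAD-hard already for products of two simplices.*

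**Proof.** Compute a central point $\bar x$ by Lemma 5.1, and decompose $(1,\bar x)$ as above. The intervals $[\varepsilon^k/\Theta,\varepsilon^k\Theta]$, $1\le k\le2n+4$, are disjoint, and there are at most $n+1$ numbers $\lambda_i$. So for some $j\in\{1,\dots,n+2\}$ both
$$t:=\varepsilon^j\qquad\text{and}\qquad t':=\varepsilon^{2n+5-j}$$
are admissible. Note that $tt'=\mu$ and $t'<t$. We claim that $x(t)$ is a balanced solution with witness $x(t')$. Both points lie in $X$, by Lemma 5.2 applied to $\Sigma$.

Write $r:=r_{\bar x}$, and fix a vertex $v^*$ with $r(v^*)=0$. For each vertex $v$, apply Lemma 5.2 to the function $y\mapsto f(y)^T(v-v^*)$, whose value at $\bar x$ is $r(v)\ge0$. Either $r(v)>\Gamma t$ and $f(x(t))^T(v-v^*)>0$, or $r(v)<t/\Gamma$ and $f(x(t))^T(v-v^*)=0$. Therefore
$$Y:=X(f(x(t)))=\operatorname{conv}\{v\text{ a vertex of }X:r(v)<t/\Gamma\}. \tag{5.3}$$

Let $\sigma\in\Sigma$, and suppose first that $\sigma$ vanishes on $Y$. Write $\bar x$ as a convex combination of vertices. Since $r(\bar x)\le\mu$, the total weight outside $Y$ is at most $\mu/(\Gamma t)=t'/\Gamma$. Thus $\sigma(\bar x)\le Dt'/\Gamma\le t'$. This excludes alternative (a) at $t'$, so $\sigma(x(t'))=0$.

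Suppose next that $\sigma(v)>0$ for some vertex $v$ of $Y$. The point $u:=v^*+t'(v-v^*)\in X$ satisfies $r(u)\le t't=\mu$ and $\sigma(u)\ge t'/D$. By (5.1), $\sigma(\bar x)\ge\gamma t'/D=t'/\Gamma$. This excludes alternative (b) at $t'$, so $\sigma(x(t'))>0$.

The inequalities tight at $x(t')$ are therefore exactly those tight on all of $Y$. That is,
$$x(t')\in\operatorname{ri}X(f(x(t))).$$
The argument did not use the order of $t$ and $t'$. Interchanging them gives $x(t)\in\operatorname{ri}X(f(x(t')))$.

Finally, since $t'<t$, formula (5.3) and its counterpart for $t'$ give $X(f(x(t')))\subseteq X(f(x(t)))$. Hence $x(t)\in X(f(x(t)))$, and (1.2) holds.

For hardness, note that a balanced solution for a bimatrix game is a Nash equilibrium, and finding one is PPAD-hard [3]. □

**Corollary 5.4** *For rational two-player games on polytopes given as in Theorem 5.3, finding a quasi-strict equilibrium is PPAD-complete.*

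**Proof.** Combine Theorem 5.3 with the construction in the proof of Corollary 4.8. Hardness again follows from [3]. □

For bimatrix games this is the theorem of Hansen and Nie [14]. The corollary also covers two-player game trees with perfect recall, through the sequence form [16]. It covers polymatrix games on bipartite graphs, by taking a product of simplices on each side. It also covers bilinear games whose pure strategies are, for instance, the spanning trees or the perfect matchings of a graph.

## 6 Final Remarks

The identification of a distinguished solution by smoothing does not depend on sufficiency. For any matrix, a point that is central to enough accuracy rounds to a balanced solution. Sufficiency serves to make the partition of that solution unique and its support maximal. To produce central points we needed only Assumption 1.2, a nonzero index, or a bounded polyhedron.

We do not claim a polynomial running time. Algorithm 3.5 needs only logarithmically many iterations in the input length, but each calls Lemke's method, and the problem on polytopes is PPAD-hard. Outside the sufficient class, a balanced solution need not be strictly complementary or have maximal support, as Example 2.2 shows. We do not know whether a component of index zero must contain a balanced solution if it persists under all small perturbations of the data.
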